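\documentclass[11pt,fleqn,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,braket,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Kb}[1]{\overline{\mathcal{K}_{#1}}}
\newcommand{\qt}{\tilde{\vartheta}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\diag}{diag}

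\title{One-bit side channels, the quantum Lov\'asz theta function,\\ and unbounded superadditivity of the entanglement-assisted\\ Shannon capacity of non-commutative graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error communication over quantum channels assisted by finite-dimensional entanglement. The capacity $\Theta_*$ was long conjectured to equal the (quantum) Lov\'asz theta function $\qt$, and this is now known to be false. We prove that the conjecture becomes true after adding a suitable quantum side channel whose own capacity is one bit. For every classical or quantum channel, with non-commutative graph $S$,
\[
\sup\{\Theta_*(S\otimes T):\qt(T)=2\}=2\,\qt(S).
\]
More generally, with such side channels, $\qt$ alone determines the threshold for asymptotic conversion between any two non-commutative graphs. It is the only point of the entanglement-assisted asymptotic spectrum of Li and Zuiddam that is bounded on these side channels.

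We then construct a new family of points in that spectrum and show how far additivity fails for quantum channels. There is a one-bit channel on an $n$-dimensional input which, together with a second one-bit channel, has capacity at least $2\log_2 n-1-\epsilon$ bits, for any even $n\geq 4$ and any $\epsilon>0$. No such pair exceeds $2\log_2 n+1$ bits. For every $t$ there are $t$ channels of arbitrarily large joint capacity such that every proper subfamily transmits at most $1+\epsilon$ bits per channel. Finally, up to scaling and an arbitrarily small error, every minimum of non-negative linear functions is the capacity function of the tensor products of some family of quantum channels.
\end{abstract}

\section{Introduction}
This paper concerns the \emph{entanglement-assisted Shannon capacity} of quantum channels and its relation to the \emph{Lov\'asz theta function}. The zero-error behaviour of a channel with Choi--Kraus operators $N_i$ is determined by its \emph{non-commutative graph} (nc-graph) $S=\linspan\{N_i^\dagger N_j\}$~\cite{DSW13}. Let $\alpha_*(S)$ be the largest number of messages that one use of the channel transmits without error, when sender and receiver may share any finite-dimensional state. The capacity in bits is the binary logarithm of
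\[
\Theta_*(S)\coloneqq\lim_{n\to\infty}\sqrt[n]{\alpha_*(S^{\otimes n})}.
\]
A classical channel with confusability graph $G$ corresponds to an nc-graph $S_G$ spanned by matrix units. (Precise definitions are given in Section~\ref{sec:prelim}.)

When a vanishing error is allowed, entanglement makes channel coding simple. The capacity is additive and has a single-letter formula~\cite{BSST02}. Given suitable entangled states, any channel simulates any other at the ratio of their capacities~\cite{BDHSW14}. It was natural to hope for a similar picture at zero error.

\subsubsection*{The Lov\'asz theta function and the asymptotic spectrum}
The candidate formula was the theta function $\vartheta$ of Lov\'asz~\cite{Lov79}. Beigi~\cite{Bei10} and Duan, Severini and Winter~\cite{DSW13} proved that it bounds the entanglement-assisted capacity of graphs. The latter authors also extended it to a multiplicative upper bound $\qt$ on all nc-graphs, and asked whether $\Theta_*=\qt$.

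Li and Zuiddam~\cite{LZ21} placed this question in Strassen's theory of asymptotic spectra~\cite{Str88}. Let $\bX(\cS,\leq_*)$ be the set of normalized parameters of nc-graphs that are additive, multiplicative and monotone under entanglement-assisted conversion. They proved that $\Theta_*$ is the pointwise minimum of this set. The only element they could exhibit was $\qt$. For graphs, they proposed showing that $\vartheta$ is the least spectral point, or even the only one.

All of these statements have turned out to be false. Wang and Duan~\cite{WD18} found nc-graphs with $\Theta_*<\qt$. Mghirbi and Douglas~\cite{MD26} found a continuum of entanglement-assisted spectral points of graphs. Li~\cite{Li26} found a further point, and with it graphs with $\Theta_*<\vartheta$.

This leaves open what $\qt$ does measure. For graphs there are two related results. Duan and Winter~\cite{DW16} expressed $\vartheta(G)$ as a capacity assisted by quantum no-signalling correlations. Ac\'in, Duan, Roberson, Sainz and Winter~\cite{ADRSW17} proved that $\vartheta(G)=\sup_H\alpha(G\boxtimes H)/\vartheta(H)$, where the auxiliary graph $H$ may have arbitrarily large capacity.

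\subsubsection*{Failure of additivity}
Without entanglement, zero-error capacity is very far from additive. Alon~\cite{Alo98} found two graphs of small capacity whose product has large capacity. Alon and Lubetzky~\cite{AL07} extended this to any prescribed family of ``privileged'' coalitions of senders. Both arguments use rank bounds over fields of different characteristics, and such bounds can fail in the presence of entanglement; see~\cite{LZ21}. For quantum channels, two channels of unassisted zero-error capacity zero can have positive joint capacity~\cite{CCH11}; see also~\cite{Dua09}.

With entanglement, this superactivation is impossible~\cite{BMZ26}. A channel either has the full matrix algebra as its nc-graph or transmits at least one bit. Li's examples show that $\Theta_*$ is nevertheless not multiplicative~\cite{Li26}. The remaining analogue of superactivation is the question of how much two \emph{one-bit} channels can transmit together.

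\subsubsection*{Overview of our results}
Call an nc-graph $T$ \emph{balanced} if $\qt(T)=2$. A balanced nc-graph has capacity exactly one bit. Our first results show that balanced side channels restore the conjectured role of the theta function.
\begin{itemize}
\item If $\qt(S)\leq\qt(S')$, then one use of $S'$, one noiseless trit and one use of a balanced side channel can replace one use of $S$ (Theorem~\ref{thm:oneshot}). The total capacity of the two extra channels is $\log_2 6$ bits, however large $S$ and $S'$ are.
\item For every $S$, the supremum of $\Theta_*(S\otimes T)$ over balanced $T$ is exactly $2\qt(S)$. In particular it is $2\vartheta(G)$ for a graph $G$. Moreover, $\qt$ is the only point of $\bX(\cS,\leq_*)$ that is bounded on balanced nc-graphs (Theorem~\ref{thm:main}).
\end{itemize}
Thus every counterexample to $\Theta_*=\qt$ gives violations of additivity, by amounts approaching its whole gap. Our remaining results measure how large such violations can be.
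\begin{itemize}
\item We construct points $\sD_p\in\bX(\cS,\leq_*)$ for $0<p<1$ (Theorem~\ref{thm:points}).
\item Two one-bit channels can have arbitrarily large joint capacity. In terms of the input dimension of the first channel, our examples are optimal up to $2+\epsilon$ bits (Theorem~\ref{thm:two}).
\item For every $t$ there are $t$ channels of arbitrarily large joint capacity, of which every proper subfamily transmits at most $1+\epsilon$ bits per channel (Theorem~\ref{thm:many}).
\item By~\cite{LZ21}, the function $(n_1,\dots,n_k)\mapsto\log\Theta_*(S_1^{\otimes n_1}\otimes\dots\otimes S_k^{\otimes n_k})$ is a minimum of non-negative linear functions. We prove that, up to scaling and approximation, every such function occurs. We also realize arbitrary families of privileged coalitions, and show that no finite set of spectral points approximates $\Theta_*$ (Corollary~\ref{cor:universal}).
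\end{itemize}
All results are for finite-dimensional entanglement, as in~\cite{DSW13,LZ21}. The side channel depends on the given channels and on the desired accuracy, and it is a quantum channel even when the given channels are classical. Only its zero-error capacity is claimed to be small. The examples of Section~\ref{sec:super} are also quantum channels; we do not obtain them for graphs.

\subsubsection*{Organization of this paper}
Section~\ref{sec:prelim} collects what we need about nc-graphs, their asymptotic spectrum and the theta function. Section~\ref{sec:side} treats balanced side channels. Section~\ref{sec:super} introduces the points $\sD_p$ and proves the superadditivity results. Appendix~\ref{app} verifies that $\sD_p$ is a spectral point.

\section{Preliminaries}\label{sec:prelim}
All Hilbert spaces are finite-dimensional and logarithms are binary. We write $\cL(A)$ for the operators on $A$, $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ for the operator norm. We abbreviate ``completely positive'' to CP, and we reorder tensor factors without comment.

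\subsection{Non-commutative graphs and the entanglement-assisted preorder}
An nc-graph is a subspace $S\subseteq\cL(A)$ that contains $I$ and is closed under adjoints. Every such subspace is the nc-graph of a channel~\cite{Dua09,CCH11}. We assume $A\neq0$ throughout; all spectral points vanish on the nc-graph of the zero space.

It is convenient to work with the Hilbert--Schmidt complement $S^\perp$. The subspaces that arise in this way are exactly the subspaces of traceless operators that are closed under adjoints. We call $S$ \emph{non-trivial} if $S^\perp\neq0$. For $S\subseteq\cL(A)$ and $S'\subseteq\cL(A')$ we have
\begin{equation}\label{eq:perp}
(S\otimes S')^\perp=S^\perp\otimes\cL(A')+\cL(A)\otimes S'^\perp.
\end{equation}
The noiseless classical channel with $m$ symbols has the nc-graph $\Kb{m}$ of diagonal $m\times m$ matrices.

\begin{definition}[\cite{Sta16,LZ21}]\label{def:preorder}
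Let $S\subseteq\cL(A)$ and $S'\subseteq\cL(A')$ be nc-graphs. We write $S\leq_*S'$ if there are spaces $D$ and $R$, a positive definite $\rho\in\cL(D)$ and an isometry $K:A\otimes D\to R\otimes A'$ such that
\[
K(S^\perp\otimes\rho)K^\dagger\subseteq\cL(R)\otimes S'^\perp.
\]
\end{definition}
This is the definition of~\cite{LZ21}, with the Choi--Kraus operators $E_i$ collected into $K=\sum_i\ket{i}\otimes E_i$. The normalization of $\rho$ plays no role. We have $\alpha_*(S)=\max\{m:\Kb{m}\leq_*S\}$, and $\Kb{1}\leq_*S\leq_*\Kb{n^2}$ for $n=\dim A$~\cite{LZ21}.

We record two simple observations. The first is well known; see~\cite{DSW13}.

\begin{lemma}\label{lem:basic}
Let $S\subseteq\cL(A)$ and $S'\subseteq\cL(A')$ be nc-graphs.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $S$ is non-trivial, then $\Kb{2}\leq_*S$.
\item Suppose that $K_1,K_2,K_3:A\otimes D\to R\otimes A'$ satisfy $\sum_fK_f^\dagger K_f=I$, and that $K_f(S^\perp\otimes I_D)K_f^\dagger\subseteq\cL(R)\otimes S'^\perp$ for each $f$. Then $S\leq_*\Kb{3}\otimes S'$.
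\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a nonzero Hermitian $Z\in S^\perp$. Let $D$ be its support and $\rho=|Z|$. Let $U_0:D\to A$ be the inclusion and $U_1=\operatorname{sgn}(Z)U_0$. The isometry $K=\sum_i\Proj{i}\otimes U_i$ satisfies $K(\ket{i}\!\bra{j}\otimes\rho)K^\dagger=\ket{i}\!\bra{j}\otimes Z$ for $i\neq j$.

(ii) Take $\rho=I_D$ and $K=\sum_f\ket{f}\otimes K_f$. In $K(Z\otimes I)K^\dagger$, the terms with $f\neq f'$ have a factor $\ket{f}\!\bra{f'}\in\Kb{3}^\perp$. The other terms are covered by the hypothesis. Now apply~\eqref{eq:perp}.
\end{proof}

\subsection{The asymptotic spectrum}
The nc-graphs form a semiring $\cS$ under $\oplus$ and $\otimes$. The asymptotic spectrum $\bX(\cS,\leq_*)$ consists of the $\leq_*$-monotone maps $\phi:\cS\to\R_{\geq0}$ that are additive under $\oplus$, multiplicative under $\otimes$, and satisfy $\phi(\Kb{1})=1$. In particular $\phi(\Kb{m})=m$. We write $S\lesssim_*S'$ if there are positive integers $x_n$ with $\inf_nx_n^{1/n}=1$ and $S^{\otimes n}\leq_*\Kb{x_n}\otimes S'^{\otimes n}$ for all $n$.

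\begin{theorem}[{\cite[Sections~2.3 and~4]{LZ21}}]\label{thm:LZ}
For all nc-graphs $S$ and $S'$,
\[
\Theta_*(S)=\min_{\phi\in\bX(\cS,\leq_*)}\phi(S),
\]
and $S\lesssim_*S'$ holds if and only if $\phi(S)\leq\phi(S')$ for all $\phi\in\bX(\cS,\leq_*)$.
\end{theorem}

\subsection{The quantum Lov\'asz theta function}
Duan, Severini and Winter~\cite{DSW13} defined
\begin{equation}\label{eq:theta}
\qt(S)\coloneqq\sup\bigl\{\|I+Z\|:\ \dim R<\infty,\ Z\in\cL(R)\otimes S^\perp,\ I+Z\succeq0\bigr\}.
\end{equation}

\begin{theorem}[{\cite{DSW13,Sta16}; see \cite[Section~4]{LZ21}}]\label{thm:theta}
We have $\qt\in\bX(\cS,\leq_*)$, and $\qt(S_G)=\vartheta(G)$ for every graph $G$.
\end{theorem}

Recall that $T$ is \emph{balanced} if $\qt(T)=2$. A balanced $T$ is non-trivial. Lemma~\ref{lem:basic}(i) and Theorems~\ref{thm:LZ} and~\ref{thm:theta} therefore give
\begin{equation}\label{eq:balanced}
\alpha_*(T)=\Theta_*(T)=2\quad\text{and}\quad\phi(T)\geq2\ \text{ for all }\phi\in\bX(\cS,\leq_*).
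\end{equation}

\subsection{Traces of powers}
For $0<p<1$ and $Y\succeq0$, put $N_p(Y)\coloneqq\Tr Y^p$. This quantity is additive under direct sums and multiplicative under tensor products, and $N_p(GG^\dagger)=N_p(G^\dagger G)$. For $Y,Y'\succeq0$ we have
\begin{gather}
N_p(Y)\leq N_p(Y+Y')\leq N_p(Y)+N_p(Y'),\label{eq:subadd}\\
N_p(GYG^\dagger)\leq\|G\|^{2p}N_p(Y).\label{eq:conj}
\end{gather}
The second inequality in~\eqref{eq:subadd} is Rotfel'd's inequality~\cite[Section~IV.2]{Bha97}. The other two follow from the min-max principle for eigenvalues.

\section{Balanced side channels and the theta function}\label{sec:side}
We first construct balanced nc-graphs and use them in a one-shot protocol. We then use the dual characterization to remove the overhead of that protocol.

\subsection{Construction of the side channel}
Let $S\subseteq\cL(A)$ be a non-trivial nc-graph. Let $\Psi:\cL(A)\to\cL(E)$ be a CP map with $\Tr\Psi(Z)=0$ for all $Z\in S^\perp$. Define the nc-graph $T(S,\Psi)\subseteq\cL(A\oplus A\oplus E)$ by
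\begin{equation}\label{eq:T}
T(S,\Psi)^\perp\coloneqq\{Z\oplus(-Z)\oplus\Psi(Z):Z\in S^\perp\}.
\end{equation}

\begin{lemma}\label{lem:balanced}
If $\Psi(I)\preceq I$, then $T(S,\Psi)$ is balanced.
\end{lemma}
\begin{proof}
A Hermitian element of $\cL(R)\otimes T(S,\Psi)^\perp$ has the form $\hat Z=Z\oplus(-Z)\oplus(\id_R\otimes\Psi)(Z)$ with $Z$ Hermitian. If $I+\hat Z\succeq0$, then the first two blocks give $-I\preceq Z\preceq I$. Since $\Psi$ is CP and $\Psi(I)\preceq I$, the third block also lies between $-I$ and $I$. Hence $\|I+\hat Z\|\leq2$, so $\qt(T(S,\Psi))\leq2$. Equality holds by Lemma~\ref{lem:basic}(i), because $T(S,\Psi)$ is non-trivial.
\end{proof}

To use $T(S,\Psi)$, the sender has to produce the block $-Z$ by a CP map. The theta function measures the cost of this change of sign. The next lemma is a form of the dual program for $\qt$ in~\cite{DSW13}; see also~\cite{AGS22} for a description of $\qt$ by CP maps.

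\begin{lemma}\label{lem:sign}
For every nc-graph $S\subseteq\cL(A)$ there is a CP map $\Gamma:\cL(A)\to\cL(A)$ with $\Gamma(I)=(\qt(S)-1)I$ and $\Gamma(Z)=-Z$ for all $Z\in S^\perp$.
\end{lemma}
\begin{proof}
The two conditions define a linear map $\Gamma$ on the operator system $\C I+S^\perp$. We check that it is CP.

Suppose $W\otimes I+Z\succeq0$ with $W\in\cL(R)$ and $Z\in\cL(R)\otimes S^\perp$. Taking the partial trace over $A$ shows that $W\succeq0$. For $\eta>0$, put $G=(W+\eta I)^{-1/2}\otimes I$. Then $GZG\in\cL(R)\otimes S^\perp$ and $I+GZG\succeq0$. By~\eqref{eq:theta}, $GZG\preceq(\qt(S)-1)I$. Undoing the conjugation and letting $\eta\to0$ gives
\[
(\id_R\otimes\Gamma)(W\otimes I+Z)=(\qt(S)-1)\,W\otimes I-Z\succeq0.
\]
Arveson's theorem~\cite{Arv69} says that a CP map from an operator system in $\cL(A)$ to a matrix algebra has a CP extension to $\cL(A)$. This gives the required map.
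\end{proof}

An encoding must be an isometry, and the map $\Gamma$ need not come from one. The third block in~\eqref{eq:T} is there to absorb the missing part.

\begin{lemma}\label{lem:completion}
Let $S\subseteq\cL(A)$ be an nc-graph. Let $\Xi:\cL(A)\to\cL(B)$ be a CP map with $\Xi(I)\preceq2I$ and $\Tr\Xi(Z)=0$ for all $Z\in S^\perp$. Then there are spaces $D$ and $E$, a CP map $\Psi:\cL(A)\to\cL(E)$ and operators $K_1,K_2,K_3:A\otimes D\to B\oplus E$ such that
\begin{enumerate}[label=\upshape(\roman*)]
\item $\Psi(I)\preceq I$, and $\Tr\Psi(Z)=0$ for all $Z\in S^\perp$
\item $\sum_fK_f^\dagger K_f=I$
\item $K_f(X\otimes I_D)K_f^\dagger=\frac12\bigl(\Xi(X)\oplus\Psi(X)\bigr)$ for all $f$ and all $X\in\cL(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_1,\dots,V_d$ be Choi--Kraus operators of $\Xi$, and put $V=\sum_kV_k\otimes\bra{k}:A\otimes\C^d\to B$. Then $\Xi(X)=V(X\otimes I_d)V^\dagger$ and $\|V\|^2=\|\Xi(I)\|\leq2$. Hence
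\[
W\coloneqq\bigl(I-\tfrac12V^\dagger V\bigr)^{1/2}
\]
is well defined and $0\preceq W\preceq I$.

For $f\in\{1,2,3\}$, let $\pi_f:\C^3\to\C^2$ delete the $f$-th coordinate. Then $\pi_f\ket{f}=0$, $\pi_f\pi_f^\dagger=I_2$ and $\sum_f\pi_f^\dagger\pi_f=2I_3$. Put $D=\C^d\otimes\C^3$ and $E=A\otimes\C^d\otimes\C^2$, and define
\[
\Psi(X)=W(X\otimes I_d)W\otimes I_2,\qquad
K_f=\frac1{\sqrt2}\begin{pmatrix}V\otimes\bra{f}\\ W\otimes\pi_f\end{pmatrix}.
\]

(i) We have $\Psi(I)=W^2\otimes I_2\preceq I$. For $Z\in S^\perp$, we have $\Tr\Psi(Z)=2d\Tr Z-\Tr\Xi(Z)=0$.

(ii) We have $\sum_fK_f^\dagger K_f=\frac12(V^\dagger V+2W^2)\otimes I_3=I$.

(iii) The diagonal blocks are as stated. The off-diagonal blocks vanish because $\pi_f\ket{f}=0$.
\end{proof}

\subsection{One-shot conversion}
\begin{theorem}\label{thm:oneshot}
Let $S$ and $S'$ be nc-graphs with $\qt(S)<\qt(S')+1$. Then there is a balanced nc-graph $T$ such that
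\[
S\leq_*\Kb{3}\otimes S'\otimes T.
\]
The conversion can be carried out with a maximally entangled state, that is, with $\rho=I$ in Definition~\ref{def:preorder}.
\end{theorem}
\begin{proof}
Let $S\subseteq\cL(A)$ and $S'\subseteq\cL(A')$. If $S^\perp=0$ there is nothing to prove, so assume that $S$ is non-trivial.

By~\eqref{eq:theta} there is $Z'\in\cL(R)\otimes S'^\perp$ with $I+Z'\succeq0$ and
\[
\tau\coloneqq\|I+Z'\|\geq\qt(S)-1\geq1.
\]
Put $H=R\otimes A'$. Let $\ket{\xi}\in H$ be a unit eigenvector of $I+Z'$ with eigenvalue $\tau$, and put
\[
M=I+Z'-\tau\Proj{\xi}.
\]
Then $0\preceq M\preceq\tau I$. With $\Gamma$ from Lemma~\ref{lem:sign}, define a CP map $\Xi:\cL(A)\to\cL(H\otimes(A\oplus A))$ by
\[
\Xi(X)=\bigl(\Proj{\xi}\otimes X\bigr)\oplus\frac1\tau\bigl(M\otimes X+I_H\otimes\Gamma(X)\bigr).
\]
The second block of $\Xi(I)$ has norm at most $(\tau+\qt(S)-1)/\tau\leq2$, so $\Xi(I)\preceq2I$. For $Z\in S^\perp$, the second block of $\Xi(Z)$ is $\tau^{-1}(M-I)\otimes Z$. Therefore
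\begin{equation}\label{eq:Xi}
\Xi(Z)=\Proj{\xi}\otimes\bigl(Z\oplus(-Z)\bigr)+\frac1\tau Z'\otimes(0\oplus Z).
\end{equation}
In particular $\Tr\Xi(Z)=0$.

Apply Lemma~\ref{lem:completion} to obtain $\Psi$ and $K_1,K_2,K_3$. Let $T=T(S,\Psi)$, which is balanced by Lemma~\ref{lem:balanced}. Let
\[
J:\bigl(H\otimes(A\oplus A)\bigr)\oplus E\to H\otimes(A\oplus A\oplus E)
\]
be the isometry that is the inclusion on the first summand and sends $e\in E$ to $\ket{\xi}\otimes e$. For $Z\in S^\perp$, equation~\eqref{eq:Xi} gives
\[
JK_f(Z\otimes I)K_f^\dagger J^\dagger
=\frac12\Proj{\xi}\otimes\bigl(Z\oplus(-Z)\oplus\Psi(Z)\bigr)+\frac1{2\tau}Z'\otimes(0\oplus Z\oplus0).
\]
The first term lies in $\cL(H)\otimes T^\perp$, and the second has the factor $Z'\in\cL(R)\otimes S'^\perp$. By~\eqref{eq:perp}, the sum lies in $\cL(R)\otimes(S'\otimes T)^\perp$. Lemma~\ref{lem:basic}(ii), applied to the operators $JK_f$, completes the proof.
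\end{proof}

Taking one of the two nc-graphs to be noiseless gives a coding theorem and a simulation theorem. For every $S$, with $r=\lceil\qt(S)\rceil$, there are balanced $T$ and $T'$ such that
\[
\Kb{r}\leq_*\Kb{3}\otimes S\otimes T\quad\text{and}\quad S\leq_*\Kb{3r}\otimes T'.
\]

\subsection{Asymptotic conversion and capacity}
\begin{theorem}\label{thm:main}
Let $S$ and $S'$ be nc-graphs.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\sup\{\Theta_*(S\otimes T):T\text{ balanced}\}=2\qt(S)$.
\item If $\qt(S)<2\qt(S')$, then $S\lesssim_*S'\otimes T$ for some balanced $T$. If $\qt(S)>2\qt(S')$, then there is no such $T$.
\item The only $\phi\in\bX(\cS,\leq_*)$ that is bounded on the set of balanced nc-graphs is $\qt$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a,b,n$ be positive integers with $a\qt(S)\leq b\qt(S')$. Apply Theorem~\ref{thm:oneshot} to $(\Kb{a}\otimes S)^{\otimes n}$ and $(\Kb{b}\otimes S')^{\otimes n}$. This gives a balanced $T_n$ such that
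\begin{equation}\label{eq:power}
3\,\phi(T_n)\geq\Bigl(\frac{a\,\phi(S)}{b\,\phi(S')}\Bigr)^n\quad\text{for all }\phi\in\bX(\cS,\leq_*).
\end{equation}
Write $\phi(T_n)=\phi(T_n)^{1/n}\phi(T_n)^{1-1/n}$. Bound the first factor by~\eqref{eq:power} and the second by~\eqref{eq:balanced}. We obtain
\begin{equation}\label{eq:key}
\phi(S'\otimes T_n)\geq2\cdot6^{-1/n}\cdot\frac ab\cdot\phi(S)\quad\text{for all }\phi\in\bX(\cS,\leq_*).
\end{equation}
Note that $T_n$ does not depend on $\phi$.

(i) For balanced $T$ we have $\Theta_*(S\otimes T)\leq\qt(S\otimes T)=2\qt(S)$. For the other direction, use~\eqref{eq:key} with the pair $(\Kb{1},S)$ in place of $(S,S')$. By Theorem~\ref{thm:LZ}, $\Theta_*(S\otimes T_n)\geq2\cdot6^{-1/n}a/b$ whenever $a/b\leq\qt(S)$. Let $n\to\infty$ and $a/b\to\qt(S)$.

(ii) Suppose $\qt(S)<2\qt(S')$. Choose $a,b$ with $\frac12<a/b\leq\qt(S')/\qt(S)$, and then $n$ with $2\cdot6^{-1/n}a/b\geq1$. By~\eqref{eq:key} and Theorem~\ref{thm:LZ}, $S\lesssim_*S'\otimes T_n$. The second statement holds because $\qt$ is a spectral point.

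(iii) Suppose that $\phi$ is bounded on balanced nc-graphs. Letting $n\to\infty$ in~\eqref{eq:power} shows that $a\qt(S)\leq b\qt(S')$ implies $a\phi(S)\leq b\phi(S')$. Taking $S'=\Kb{1}$ gives $\phi\leq\qt$, and taking $S=\Kb{1}$ gives $\phi\geq\qt$.
\end{proof}

Although $\qt$ is not the least spectral point, it cannot be improved uniformly.

\begin{corollary}
Let $\psi$ be a function on nc-graphs that is submultiplicative under $\otimes$ and satisfies $\alpha_*\leq\psi\leq\qt$. Then $\psi=\qt$.
\end{corollary}
\begin{proof}
Submultiplicativity gives $\Theta_*\leq\psi$. Hence $\Theta_*(S\otimes T)\leq\psi(S)\psi(T)\leq2\psi(S)$ for every balanced $T$. Apply Theorem~\ref{thm:main}(i).
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(i) needs quantum side channels even when $S=S_G$. A graph with theta function~$2$ has a bipartite complement, so it is equivalent to a noiseless bit and merely doubles $\Theta_*$. By~\cite{Li26}, this does not always reach $2\vartheta(G)$.
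\end{remark}

\section{New spectral points and unbounded superadditivity}\label{sec:super}
To turn Theorem~\ref{thm:main} into large violations of additivity, we need upper bounds that can be far below $\qt$. We construct a family of them, and apply it first to two channels and then to many.

\subsection{The points $\sD_p$}
Say that a CP map $\Phi:\cL(A)\to\cL(B)$ \emph{fits} the nc-graph $S\subseteq\cL(A)$ if $\Phi(S^\perp)=0$. We do not require $\Phi$ to preserve the trace. Fix $0<p<1$. Let $c_p(\Phi)$ and $C_p(\Phi)$ be the infimum and the supremum of
\[
\frac{N_p\bigl((\id_R\otimes\Phi)(Y)\bigr)}{N_p(Y)}
\]
over all spaces $R$ and all nonzero positive semidefinite $Y\in\cL(R\otimes A)$.

By~\eqref{eq:subadd} and the spectral decomposition, the supremum may be restricted to $Y$ of rank one. By the Schmidt decomposition we may then take $R=A$. In particular $C_p(\Phi)$ is finite.

\begin{definition}
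For an nc-graph $S$, let
\[
\sD_p(S)\coloneqq\inf\Bigl\{\bigl(C_p(\Phi)/c_p(\Phi)\bigr)^{1/(1-p)}:\ \Phi\text{ fits }S,\ c_p(\Phi)>0\Bigr\}.
\]
\end{definition}
The infimum is over a non-empty set. Indeed, the trace fits every $S$, and $c_p(\Tr)>0$ because $Y\preceq\dim(A)\,\Tr_A(Y)\otimes I$.

\begin{theorem}\label{thm:points}
For every $0<p<1$ we have $\sD_p\in\bX(\cS,\leq_*)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The functions $N_p$ also appear in the asymptotic spectrum of bipartite pure states~\cite{JV20}. R\'enyi divergences and Schatten norms are used for graphs in~\cite{MD26,Li26}. Bounds for the \emph{unassisted} capacity of nc-graphs that extend the Haemers bound and other spectral points are given in~\cite{GL20,Vra22}.

The basic example is a pinching $\Delta(X)=\Pi_0X\Pi_0+\Pi_1X\Pi_1$, where $\Pi_0$ and $\Pi_1$ are projectors with sum $I$. It satisfies
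\begin{equation}\label{eq:pinch}
c_p(\Delta)\geq1\quad\text{and}\quad C_p(\Delta)\leq2^{1-p}.
\end{equation}
For the first bound, apply~\eqref{eq:subadd} to $Y=\sum_iY^{1/2}(I_R\otimes\Pi_i)Y^{1/2}$ and use $N_p(GG^\dagger)=N_p(G^\dagger G)$. For the second, note that $\id_R\otimes\Delta$ maps a pure state to a state of rank at most two.

We now deform a noiseless bit in two ways. The first deformation is a change of basis that is not unitary. For $m\geq2$ and $0<\delta\leq1$, let $\ket{u_\pm}=\ket{0}\pm\delta\ket{1}$ and
\[
P_{m,\delta}\coloneqq\C I+\cL(\C^m)\otimes\linspan\{\Proj{u_+},\Proj{u_-}\}\subseteq\cL(\C^m\otimes\C^2).
\]
Put $g_\delta=\diag(-\delta^2,1)$. Since $\bra{u_\pm}g_\delta\ket{u_\pm}=0$, we have
\begin{equation}\label{eq:Pperp}
Z\otimes g_\delta\in P_{m,\delta}^\perp\quad\text{for every traceless }Z\in\cL(\C^m).
\end{equation}
The second deformation is the construction~\eqref{eq:T} with a small third block.

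\begin{lemma}\label{lem:cheap}
Let $0<p<1$.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\sD_p(P_{m,\delta})\leq2\,\delta^{-2p/(1-p)}$.
\item For $S$ and $\Psi$ as in~\eqref{eq:T}, we have $\limsup_{\eta\downarrow0}\sD_p(T(S,\eta\Psi))\leq2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $G=I_m\otimes\frac1{\sqrt2}(\ket{0}\!\bra{u_+}+\ket{1}\!\bra{u_-})$. Its singular values are $1$ and $\delta$. Let $\Delta$ be the pinching with $\Pi_i=I_m\otimes\Proj{i}$, and put $\Phi(X)=\Delta(GXG^\dagger)$. The range of the adjoint map $\Phi^*$ lies in $P_{m,\delta}$, so $\Phi$ fits $P_{m,\delta}$. Applying~\eqref{eq:conj} to $G$ and to $G^{-1}$, and then~\eqref{eq:pinch}, gives $C_p(\Phi)\leq2^{1-p}$ and $c_p(\Phi)\geq\delta^{2p}$.

(ii) Let $\Delta$ be the pinching on $A\oplus A\oplus E$ for which $\Pi_0$ projects onto $\{(v,v,0):v\in A\}$. Then
\[
\Delta\bigl(Z\oplus(-Z)\oplus\eta\Psi(Z)\bigr)=0\oplus0\oplus\eta\Psi(Z).
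\]
Write $X_{11}$ for the first diagonal block of $X$, and put
\[
\Lambda(X)=\kappa\Tr(X)I-\bigl(0\oplus0\oplus\Psi(X_{11})\bigr).
\]
The Choi matrix of $\Lambda$ is $\kappa I$ minus a fixed Hermitian matrix. So $\Lambda$ is CP for some $\kappa$ that does not depend on $\eta$. The elements of $T(S,\eta\Psi)^\perp$ are traceless, so $\Phi=\Delta+\eta\Lambda$ fits $T(S,\eta\Psi)$. By~\eqref{eq:subadd} and~\eqref{eq:pinch}, we have $c_p(\Phi)\geq1$ and $C_p(\Phi)\leq2^{1-p}+\eta^pC_p(\Lambda)$.
\end{proof}

\subsection{Two one-bit channels}
\begin{theorem}\label{thm:two}
For every even $n\geq4$ and every $\epsilon>0$ there are nc-graphs $S\subseteq\cL(\C^n)$ and $T$ with
\[
\Theta_*(S)=\Theta_*(T)=2\quad\text{and}\quad\log\Theta_*(S\otimes T)\geq2\log n-1-\epsilon.
\]
Conversely, if $S\subseteq\cL(\C^n)$ and $\Theta_*(T)=2$, then $\log\Theta_*(S\otimes T)\leq2\log n+1$.
\end{theorem}
\begin{proof}
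Let $m=n/2$, $\delta=1/m$ and $S=P_{m,\delta}$. Letting $p\to0$ in Lemma~\ref{lem:cheap}(i) gives $\Theta_*(S)\leq2$. Since $S$ is non-trivial, $\Theta_*(S)=2$.

Let $R=\C^m$, and let $\Omega$ be the projector onto a maximally entangled state in $R\otimes\C^m$. The partial trace of $m^2\Omega-I$ over $\C^m$ vanishes. By~\eqref{eq:Pperp},
\[
Z=(m^2\Omega-I)\otimes g_\delta\in\cL(R)\otimes S^\perp.
\]
The eigenvalues of $Z$ are $m^2-1$, $\delta^2$, $-\delta^2(m^2-1)$ and $-1$. Hence $I+Z\succeq0$ and $\qt(S)\geq m^2=n^2/4$. Theorem~\ref{thm:main}(i) supplies a balanced $T$ with the required property.

For the converse, choose a spectral point $\phi$ with $\phi(T)=2$. Since $S\leq_*\Kb{n^2}$, we have $\Theta_*(S\otimes T)\leq\phi(S)\phi(T)\leq2n^2$.
\end{proof}

\begin{remark}
Exchanging the roles of $S$ and $T$ shows that the condition $\qt(T)=2$ in Theorem~\ref{thm:main}(i) cannot be replaced by $\Theta_*(T)=2$. With the weaker condition, the supremum can exceed $2\qt(S)$ by an arbitrary factor.
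\end{remark}

\subsection{Many channels}
The nc-graph $P_{m,\delta}$ has $\sD_p$ close to $2$ when $p$ is small in terms of $\delta$. We give it a partner that has $\sD_p$ close to $2$ when $\delta$ is small in terms of $p$. Widely separated values of $p$ can then play the role that different primes play in~\cite{Alo98,AL07}.

\begin{lemma}\label{lem:pair}
For every $m\geq2$ there are non-trivial nc-graphs $Q_{m,\delta}$, for $0<\delta\leq1$, such that
\begin{enumerate}[label=\upshape(\roman*)]
\item $\limsup_{\delta\downarrow0}\sD_p(Q_{m,\delta})\leq2$ for every $0<p<1$
\item $\Kb{m}\leq_*\Kb{3}\otimes P_{m,\delta}\otimes Q_{m,\delta}$ for every $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the map of Lemma~\ref{lem:sign} for $\Kb{m}$, so that $\Gamma(I)=(m-1)I$. Apply Lemma~\ref{lem:completion} to $\Kb{m}$, $B=\C^m\oplus\C^m$ and $\Xi(X)=\frac1m(X\oplus\Gamma(X))$. This gives $\Psi$ and $K_1,K_2,K_3$, none of which depends on $\delta$. Put
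\[
Q_{m,\delta}\coloneqq T(\Kb{m},m\delta^2\Psi).
\]

(i) This is Lemma~\ref{lem:cheap}(ii).

(ii) Let $J:B\oplus E\to\C^2\otimes(B\oplus E)$ be the isometry that attaches $\ket{0}$ to vectors in $B$ and $\ket{1}$ to vectors in $E$. Put
\[
K_f'=\sum_{i=1}^m\ket{i}\otimes JK_f(\Proj{i}\otimes I_D).
\]
Then $\sum_fK_f'^\dagger K_f'=I$. For $Z=\ket{i}\!\bra{j}$ with $i\neq j$, we have
\[
K_f'(Z\otimes I)K_f'^\dagger=\frac1{2m}Z\otimes\Proj{0}\otimes\bigl(Z\oplus(-Z)\oplus0\bigr)+\frac12Z\otimes\Proj{1}\otimes\bigl(0\oplus0\oplus\Psi(Z)\bigr).
\]
Substituting $\Proj{1}=\delta^2\Proj{0}+g_\delta$ turns this into
\[
\frac1{2m}Z\otimes\Proj{0}\otimes\bigl(Z\oplus(-Z)\oplus m\delta^2\Psi(Z)\bigr)+\frac12Z\otimes g_\delta\otimes\bigl(0\oplus0\oplus\Psi(Z)\bigr).
\]
The first term has a factor in $Q_{m,\delta}^\perp$. The second has a factor in $P_{m,\delta}^\perp$, by~\eqref{eq:Pperp}. These operators $Z$ span $\Kb{m}^\perp$, so Lemma~\ref{lem:basic}(ii) applies with $R=\C$.
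\end{proof}

To combine several such pairs we use the disjunctive product $S\wedge S'$, defined by
\[
(S\wedge S')^\perp=S^\perp\otimes S'^\perp.
\]

\begin{lemma}\label{lem:meet}
We have $S\wedge S'\leq_*S$ and $S\wedge S'\leq_*S'$. If $\Kb{m}\leq_*S$ and $\Kb{m}\leq_*S'$, then $\Kb{m}\leq_*S\wedge S'$.
\end{lemma}
\begin{proof}
For the first statement, let $K$ be the identity and let $R$ be the tensor factor that is not needed. For the second, tensoring the two given conversions shows that $\Kb{m}\wedge\Kb{m}\leq_*S\wedge S'$. The isometry $\ket{i}\mapsto\ket{i}\ket{i}$ shows that $\Kb{m}\leq_*\Kb{m}\wedge\Kb{m}$.
\end{proof}

For $n=(n_1,\dots,n_t)\in\N^t$, write $|n|=\sum_rn_r$ and $\min n=\min_rn_r$. Here $0\in\N$, and an empty tensor product is $\Kb{1}$.

\begin{theorem}\label{thm:many}
For all integers $t\geq1$ and $m\geq2$ and every $\epsilon>0$, there are nc-graphs $U_1,\dots,U_t$ such that, for all $n\in\N^t$,
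\[
\max\bigl\{|n|,\ (\min n)\log m-2|n|\bigr\}\ \leq\ \log\Theta_*\Bigl(\bigotimes_{r=1}^tU_r^{\otimes n_r}\Bigr)\ \leq\ (\min n)\log m+(1+\epsilon)|n|.
\]
\end{theorem}
In particular, the $t$ channels together transmit at least $\log m-2t$ bits. Any collection of copies that omits one of them transmits at most $1+\epsilon$ bits per channel.
\begin{proof}
We choose $p_1,\delta_1,p_2,\dots,\delta_{t-1},p_t$ in this order, writing $P_r=P_{m,\delta_r}$ and $Q_r=Q_{m,\delta_r}$. Let $p_1=\frac12$. Given $p_1,\dots,p_r$, use Lemma~\ref{lem:pair}(i) to choose $\delta_r$ with $\sD_{p_s}(Q_r)\leq2^{1+\epsilon}$ for all $s\leq r$. Then use Lemma~\ref{lem:cheap}(i) to choose $p_{r+1}$ with $\sD_{p_{r+1}}(P_s)\leq2^{1+\epsilon}$ for all $s\leq r$. In the end,
\begin{equation}\label{eq:scales}
\sD_{p_s}(Q_r)\leq2^{1+\epsilon}\ \text{ for }s\leq r,\qquad\sD_{p_s}(P_r)\leq2^{1+\epsilon}\ \text{ for }s>r.
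\end{equation}
Define
\[
U_r\coloneqq\Kb{m}\wedge Q_{r-1}\wedge P_r,
\]
where the factors $Q_0$ and $P_t$ are omitted.

We first prove the upper bound. By Lemma~\ref{lem:meet} and~\eqref{eq:scales}, we have $\sD_{p_s}(U_r)\leq2^{1+\epsilon}$ for $r\neq s$: use the factor $Q_{r-1}$ if $r>s$ and the factor $P_r$ if $r<s$. The factor $\Kb{m}$ gives $\sD_{p_s}(U_s)\leq m$. Choose $s$ with $n_s=\min n$, and use $\Theta_*\leq\sD_{p_s}$ and multiplicativity.

For the lower bound, we claim that
\begin{equation}\label{eq:code}
\Kb{m}\leq_*\Kb{3}^{\otimes(t-1)}\otimes U_1\otimes\dots\otimes U_t.
\end{equation}
Let $V$ be the disjunctive product of $t$ copies of $\Kb{m}$ and of the nc-graphs $\Kb{3}\otimes P_r\otimes Q_r$ for $r<t$. By Lemmas~\ref{lem:pair}(ii) and~\ref{lem:meet}, $\Kb{m}\leq_*V$. The nc-graph $V$ acts on the same tensor factors as the right-hand side of~\eqref{eq:code}. It therefore suffices to show that $V^\perp$ is orthogonal to that right-hand side.

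By~\eqref{eq:perp}, $V^\perp$ is spanned by elementary tensors with two properties. All $t$ factors belonging to the copies of $\Kb{m}$ lie in $\Kb{m}^\perp$. For each $r<t$, at least one of the three factors belonging to $\Kb{3}$, $P_r$ and $Q_r$ lies in the corresponding complement.

Fix such a tensor. If one of its factors lies in $\Kb{3}^\perp$, we are done. Otherwise, let $r$ be the least index whose $P_r$-factor lies in $P_r^\perp$, and let $r=t$ if there is none. If $r>1$, then the $Q_{r-1}$-factor must lie in $Q_{r-1}^\perp$. So the factors belonging to $U_r$ form an element of $U_r^\perp$. This proves~\eqref{eq:code}.

Let $\phi$ be any spectral point. Each $U_r$ is non-trivial, so $\phi(U_r)\geq2$. By~\eqref{eq:code}, $\prod_r\phi(U_r)\geq m/3^{t-1}$. Hence $\sum_rn_r\log\phi(U_r)$ is at least $|n|$, and also at least
\[
(\min n)\bigl(\log m-(t-1)\log3\bigr)\geq(\min n)\log m-2|n|.
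\]
Theorem~\ref{thm:LZ} completes the proof.
\end{proof}

For any nc-graphs $S_1,\dots,S_k$, Theorem~\ref{thm:LZ} gives
\[
\log\Theta_*\Bigl(\bigotimes_iS_i^{\otimes n_i}\Bigr)=\min_{a\in\mathcal{C}}\langle a,n\rangle,
\]
where $\mathcal{C}\subseteq\R_{\geq0}^k$ is the closure of the bounded set $\{(\log\phi(S_i))_i:\phi\in\bX(\cS,\leq_*)\}$. Part~(i) below is a converse. Part~(ii) is an analogue, for entanglement-assisted quantum channels, of the theorem of Alon and Lubetzky~\cite{AL07}, and it uses their way of encoding a family of coalitions.

\begin{corollary}\label{cor:universal}\hfill
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $\mathcal{C}\subseteq\R_{\geq0}^k$ be non-empty and compact, and let $\eta>0$. There are nc-graphs $S_1,\dots,S_k$ and $\lambda>0$ such that, for all $n\in\N^k$,
\[
\Bigl|\frac1\lambda\log\Theta_*\Bigl(\bigotimes_iS_i^{\otimes n_i}\Bigr)-\min_{a\in\mathcal{C}}\langle a,n\rangle\Bigr|\leq\eta|n|.
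\]
\item Let $\mathcal{A}$ be a family of non-empty subsets of $\{1,\dots,k\}$ that is closed under taking supersets, and let $M>0$. There are nc-graphs $S_1,\dots,S_k$ such that $\log\Theta_*(\bigotimes_{i\in F}S_i)$ is at least $M$ for $F\in\mathcal{A}$ and at most $k2^{k+1}$ for $F\notin\mathcal{A}$.
\item For any $\phi_1,\dots,\phi_\ell\in\bX(\cS,\leq_*)$ and any $M>0$, there is an nc-graph $S$ with $\Theta_*(S)\leq4^\ell$ and $\min_j\phi_j(S)\geq M$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each part, $U_1,\dots,U_t$ are given by Theorem~\ref{thm:many} with $\epsilon=1$ and $m$ large.

(i) Choose a positive integer $q$ and a finite set $\{a^1,\dots,a^t\}\subseteq q^{-1}\N^k$ at Hausdorff distance at most $\eta/2$ from $\mathcal{C}$ in the maximum norm. Put $S_i=\bigotimes_rU_r^{\otimes qa_i^r}$ and $\lambda=q\log m$. In $\bigotimes_iS_i^{\otimes n_i}$, the factor $U_r$ occurs $q\langle a^r,n\rangle$ times. Hence
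\[
\Bigl|\frac1\lambda\log\Theta_*\Bigl(\bigotimes_iS_i^{\otimes n_i}\Bigr)-\min_r\langle a^r,n\rangle\Bigr|\leq\frac{2}{\log m}\sum_r\langle a^r,n\rangle.
\]
For large $m$, the right-hand side is at most $\eta|n|/2$ for all $n$.

(ii) Let $F_1,\dots,F_t$ be the subsets that are not in $\mathcal{A}$, so $1\leq t\leq2^k$. Put $S_i=\bigotimes_{r:\,i\notin F_r}U_r$. Every product $\bigotimes_{i\in F}S_i$ consists of at most $kt$ of the factors $U_1,\dots,U_t$, counted with multiplicity. If $F=F_r$, then $U_r$ does not occur, and the capacity is at most $2kt$ bits. If $F\in\mathcal{A}$, then $F$ is contained in no $F_r$. So every $U_r$ occurs, and the capacity is at least $\log m-2kt$ bits.

(iii) Take $t=\ell+1$. By~\eqref{eq:code}, for each $j$ there is an index $r(j)$ with $\phi_j(U_{r(j)})\geq m^{1/t}/3$. Let $S=\bigotimes_jU_{r(j)}$. This product omits some $U_r$, so $\Theta_*(S)\leq4^\ell$. On the other hand, $\phi_j(S)\geq m^{1/t}/3$ for every $j$.
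\end{proof}

The proof of Theorem~\ref{thm:many} relies on the continuous parameter $\delta$, which confusability graphs do not have. We do not know whether Corollary~\ref{cor:universal} holds for classical channels with entanglement.

\appendix
\section{Proof of Theorem~\ref{thm:points}}\label{app}
\begin{proof}[Proof of Theorem~\ref{thm:points}]
Fix $p$ and put $q=1/(1-p)$. Let $S\subseteq\cL(A)$ and $S'\subseteq\cL(A')$. All fitting maps below have $c_p>0$. Clearly $\sD_p\geq1$, and the identity map shows that $\sD_p(\Kb{1})=1$.

\emph{Monotonicity.} Let $K$ and $\rho$ witness $S\leq_*S'$, and let $\Phi'$ fit $S'$. Then
\[
\Phi(X)=(\id_R\otimes\Phi')\bigl(K(X\otimes\rho)K^\dagger\bigr)
\]
fits $S$. Isometries preserve $N_p$, so $c_p(\Phi)\geq c_p(\Phi')N_p(\rho)$ and $C_p(\Phi)\leq C_p(\Phi')N_p(\rho)$. Hence $\sD_p(S)\leq\sD_p(S')$.

\emph{Additivity.} By H\"older's inequality and its case of equality, for $C,C'>0$,
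\begin{equation}\label{eq:holder}
\max_{0\leq\lambda\leq1}\bigl(\lambda^pC+(1-\lambda)^pC'\bigr)=(C^q+C'^q)^{1/q}.
\end{equation}
The space $(S\oplus S')^\perp$ consists of the block matrices $X$ with $X_{11}\in S^\perp$ and $X_{22}\in S'^\perp$.

Let $\Phi$ fit $S$ and $\Phi'$ fit $S'$, scaled so that $c_p(\Phi)=c_p(\Phi')=1$. Then $\Lambda(X)=\Phi(X_{11})\oplus\Phi'(X_{22})$ fits $S\oplus S'$, and $c_p(\Lambda)\geq1$ by~\eqref{eq:pinch}. The two diagonal blocks of a pure state have rank at most one, and traces $\lambda$ and $1-\lambda$ for some $\lambda$. So~\eqref{eq:holder} gives $C_p(\Lambda)^q\leq C_p(\Phi)^q+C_p(\Phi')^q$. Hence $\sD_p(S\oplus S')\leq\sD_p(S)+\sD_p(S')$.

Conversely, let $\Lambda$ fit $S\oplus S'$. It annihilates the off-diagonal blocks. Its restrictions $\Phi$ and $\Phi'$ to the diagonal blocks fit $S$ and $S'$, and $c_p(\Phi),c_p(\Phi')\geq c_p(\Lambda)$. For unit vectors $\psi\in R\otimes A$ and $\psi'\in R'\otimes A'$, consider the pure state given by
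\[
\sqrt\lambda\,\psi+\sqrt{1-\lambda}\,\psi'\in(R\oplus R')\otimes(A\oplus A').
\]
Its image under $\id\otimes\Lambda$ is $\lambda(\id\otimes\Phi)(\psi\psi^\dagger)\oplus(1-\lambda)(\id\otimes\Phi')(\psi'\psi'^\dagger)$. By~\eqref{eq:holder}, $C_p(\Lambda)^q\geq C_p(\Phi)^q+C_p(\Phi')^q$. Dividing by $c_p(\Lambda)^q$ gives $\sD_p(S\oplus S')\geq\sD_p(S)+\sD_p(S')$.

\emph{Submultiplicativity.} If $\Phi$ fits $S$ and $\Phi'$ fits $S'$, then $\Phi\otimes\Phi'$ fits $S\otimes S'$ by~\eqref{eq:perp}. Apply the two maps one after the other, each time counting the other factor as part of $R$. This gives $c_p(\Phi\otimes\Phi')\geq c_p(\Phi)c_p(\Phi')$ and $C_p(\Phi\otimes\Phi')\leq C_p(\Phi)C_p(\Phi')$.

\emph{Supermultiplicativity.} Let $\Lambda$ fit $S\otimes S'$. Put $c=c_p(\Lambda)$, $C=C_p(\Lambda)$, $d=\sD_p(S)^{1-p}$ and $d'=\sD_p(S')^{1-p}$. We must show that $C\geq dd'c$.

Let $Y$ range over the positive semidefinite operators on spaces $R\otimes A$ with $N_p(Y)=1$. Let $Y'$ range over the corresponding operators for $A'$. Put
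\[
h(Y,Y')=N_p\bigl((\id_{R\otimes R'}\otimes\Lambda)(Y\otimes Y')\bigr)\in[c,C].
\]
For fixed $Y'$, the CP map $X\mapsto(\id_{R'}\otimes\Lambda)(X\otimes Y')$ fits $S$. Its constants $c_p$ and $C_p$ are $\inf_Yh(Y,Y')$ and $\sup_Yh(Y,Y')$. The same holds with the two sides exchanged. Therefore
\begin{equation}\label{eq:minimax}
\inf_Yh(Y,Y')\leq C/d\ \text{ for every }Y',\qquad\sup_{Y'}h(Y,Y')\geq d'c\ \text{ for every }Y.
\end{equation}

The supremum in~\eqref{eq:minimax} may be taken over pure states on $A'\otimes A'$. If two such states satisfy $\|Y'-Y''\|\leq\gamma$, then $Y'\preceq Y''+\gamma I$, and~\eqref{eq:subadd} gives
\[
h(Y,Y')\leq h(Y,Y'')+C\gamma^p(\dim A')^2
\]
for every $Y$. Fix $\eta>0$. By compactness there are pure states $Y_1',\dots,Y_L'$ with $\max_lh(Y,Y_l')\geq d'c-\eta$ for every $Y$.

The set of vectors $(h(Y,Y_l'))_{l}\in\R^L$, as $Y$ varies, is convex. Indeed, $Y=\lambda^{1/p}Y_1\oplus(1-\lambda)^{1/p}Y_2$, with the direct sum taken in the auxiliary space, realizes the convex combination with weight $\lambda$. This convex set is disjoint from the open orthant $\{x:x_l<d'c-\eta\text{ for all }l\}$. A separating hyperplane gives a probability vector $\mu$ with
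\[
\sum_l\mu_l\,h(Y,Y_l')\geq d'c-\eta\quad\text{for every }Y.
\]
The left-hand side equals $h(Y,Y')$ for $Y'=\bigoplus_l\mu_l^{1/p}Y_l'$. By~\eqref{eq:minimax}, $C/d\geq d'c-\eta$. Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
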